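# A Short Proof of Min-Sum Convergence for s-t Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ruozzi and Tatikonda showed that the min-sum algorithm finds the shortest s-t path in a directed graph with positive edge weights, provided that this path is unique. We give a short, self-contained proof of their theorem with its full convergence bound. The proof sums one distance function along one path of the computation tree, and it treats both directions of the theorem at once. It also lowers their depth threshold by one, and a family of examples shows that the resulting threshold is sharp.**

## I. Introduction

Let $G=(V,E)$ be a directed graph with positive edge weights and a unique shortest s-t path $P^*$. Write $W$ for the weight of $P^*$, $\epsilon$ for the gap to the second shortest s-t path, and $w_{min}$ for the least edge weight. Ruozzi and Tatikonda [1, Theorem 3.1] proved that the computation trees of the min-sum algorithm identify the edges of $P^*$ once their depth exceeds

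$$N=\frac{W^2}{\epsilon\, w_{min}}+\frac{W}{w_{min}}.$$

The size of $G$ does not appear in this bound. Convergence for this problem has been established in three ways:

1) The proof in [1] grows an alternating family of subpaths in the computation tree and splits into cases according to their number. The converse direction calls for a second, similar construction.
2) Gamarnik, Shah, and Wei [2] treat min-cost flow in general. They modify a solution along a single path of the tree, project that path to a walk in the residual graph, and decompose the walk into cycles and a simple path. Their bound carries a factor of $|V|$.
3) Park and Shin [3] derive convergence from a general criterion for linear programs, proved by analyzing the feasible polytope. Their bound for shortest paths carries a factor of $|E|^{2.5}$.

Our proof borrows two ideas. The exchange along a single path is that of [2], and it goes back to the work of Bayati, Shah, and Sharma on matchings [4]. Summing dual variables along such a path is the method of Sanghavi [5] and of Bayati, Borgs, Chayes, and Zecchina [6, Section 8]. Those papers also concern matchings, and they obtain their dual variables from LP duality and complementary slackness.

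What we add is an explicit choice of these variables: stretch $P^*$ until its weight is $W+\epsilon$, and take distances from $s$, capped at $W+\epsilon$. With this choice, the bound $N$ comes from one telescoping sum. No family of subpaths, case analysis, cycle decomposition, or linear programming theory is needed.

### A. Capped Distances

We use only one standard fact about shortest paths.

***Definition** 1.1:* Let $P$ be a shortest s-t path for positive edge lengths $\ell$. The *capped distance* of a vertex $v$ is $d(v)=\min\{\mathrm{dist}_\ell(s,v),\,\ell(P)\}$, where $\mathrm{dist}_\ell(s,v)=\infty$ if $v$ cannot be reached from $s$.

***Lemma** 1.2:* Every edge $f=(u,v)$ satisfies $d(v)-d(u)\le \ell_f$, with equality if $f\in P$.

*Proof:* The inequality $\mathrm{dist}_\ell(s,v)\le \mathrm{dist}_\ell(s,u)+\ell_f$ survives capping because $\ell_f>0$. Equality holds on $P$ because each prefix of $P$ is a shortest path and has length at most the cap. ■

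Section II recalls the problem and the algorithm. Section III proves the theorem and then settles the question, raised in [1], of whether its bound is tight.

## II. Shortest s-t Paths

Throughout, $G$ is finite, $s\neq t$, and $w_e>0$ for all $e\in E$. Loops are never useful and are discarded. For a set $S$ of edges, $w(S)$ denotes its total weight. The integer program of [1] minimizes $\sum_e w_eX_e$ over $X\in\{0,1\}^E$, subject to the following constraint at each vertex $v$:

$$\sum_{e\text{ leaving }v}X_e-\sum_{e\text{ entering }v}X_e=\begin{cases}1&\text{if }v=s\\-1&\text{if }v=t\\0&\text{otherwise.}\end{cases}\tag{1}$$

### A. Shortest s-t Paths via Min-Sum

The factor graph has one variable for each edge and one factor, enforcing (1), for each vertex. Let $\partial v$ be the set of edges incident to $v$. Below, $e$ is an edge with endpoints $u$ and $v$ in either order, $x\in\{0,1\}$, and an empty minimum is $\infty$.

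**Min-Sum Algorithm:**

1) At step $0$, every message is zero.
2) At step $r\geq1$, the messages are
$$m^r_{e\to v}(x)=w_ex+m^{r-1}_{u\to e}(x),\qquad m^r_{v\to e}(x)=\min\sum_{f\in\partial v-\{e\}}m^{r-1}_{f\to v}(x_f),$$
where the minimum ranges over the binary assignments to $\partial v$ that satisfy (1) at $v$ and have $x_e=x$.
3) The belief of $e$ is $b^r_e(x)=w_ex+m^r_{u\to e}(x)+m^r_{v\to e}(x)$.
4) The estimate of $X_e$ is the value with the smaller belief. A tie leaves it undecided.

## III. Convergence of Min-Sum

The computation tree $T_e(n)$ is the factor graph unrolled for $2n$ steps from $e$, with variables drawn as edges. Explicitly, begin with a copy of $e$, called the *root*, whose two endpoints have depth $0$. Whenever a copy of $v$ at depth $j<n$ has been reached through a copy of $f$, attach to it a copy of each edge of $\partial v-\{f\}$, with a new endpoint at depth $j+1$. Copies keep their directions and weights. Nodes of depth $n$ form the *boundary*. All other nodes, including any leaves of smaller depth, are *interior*.

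A set of edges of $T_e(n)$ is a *feasible solution* if its indicator vector satisfies (1) at every interior node. These are the constraints that the messages enforce; in [1] they are described informally in terms of paths. A feasible solution of least weight is *minimal*. The set $\tilde P$ of all copies of edges of $P^*$ is feasible, since an interior node has exactly one copy of each edge incident to its original. In particular, minimal solutions exist.

The message updates are the dynamic program for this tree, with two steps for each level. Thus $b^{2n}_e(x)$ is the least weight of a feasible solution on $T_e(n)$ that gives the root the value $x$.

***Theorem** 3.1:* Let $P^*$ be an s-t path of weight $W$, and suppose that every other s-t path has weight at least $W+\epsilon$, where $\epsilon>0$. Let

$$n>N-1=\frac{W^2}{\epsilon\,w_{min}}+\frac{W}{w_{min}}-1 .$$

Then, for every $e\in E$ and every minimal solution $M$ on $T_e(n)$, the root lies in $M$ iff $e\in P^*$.

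Because minimal solutions exist, this contains the theorem of [1]: for $n>N$, an edge $e$ belongs to $P^*$ exactly when all minimal solutions on $T_e(n)$ use the root. If $P^*$ is the only s-t path, $\epsilon$ may be taken arbitrarily large.

*Proof:* Suppose that $M$ and $\tilde P$ disagree at the root. We show that $n+1\le N$.

*The path.* Call the edges of $M-\tilde P$ *forward* and the edges of $\tilde P-M$ *backward*. Let $D$ be the directed graph consisting of the forward edges and the reversals of the backward edges. Subtracting (1) for $\tilde P$ from (1) for $M$ shows that every interior node has equal in-degree and out-degree in $D$. Extend the root to a maximal directed path $Q$ in $D$. As the tree has no cycles, $Q$ cannot start or stop at an interior node. It therefore reaches the boundary on both sides of the root and has $2n+1$ edges.

Let $F$ and $B$ be the total weights of the forward and backward edges of $Q$. Remove the former from $M$ and add the latter. This subtracts one unit of flow along $Q$, so it preserves (1) at every interior node. The new solution has weight $w(M)-F+B$, and the minimality of $M$ gives $F\le B$.

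*The distances.* In $G$, multiply the weight of each edge of $P^*$ by $1+\epsilon/W$ and leave the other weights unchanged. Now $P^*$ has length $W+\epsilon$. No path has become shorter, so $P^*$ is still a shortest s-t path. Let $d:V\to[0,W+\epsilon]$ be the capped distance for these lengths, and give each node of the tree the value of its original.

*The sum.* Walk along $Q$. By Lemma 1.2, $d$ rises by at most $w_f$ on a forward edge $f$ and falls by exactly $(1+\epsilon/W)w_f$ on a backward edge $f$. Its net fall is at most $W+\epsilon$, so

$$W+\epsilon\;\ge\;\Big(1+\frac{\epsilon}{W}\Big)B-F\;\ge\;\frac{\epsilon}{W}\,B .$$

At least $n+1$ of the $2n+1$ edges of $Q$ are of the same kind. Hence

$$(n+1)\,w_{min}\;\le\;\max\{F,B\}\;=\;B\;\le\;\frac{W^2}{\epsilon}+W,$$

that is, $n+1\le N$. ■

The theorem says that all estimates are correct at step $2n$ when $n>N-1$. The same holds at step $2n+1$. The beliefs at that step are those of $T_e(n+1)$ with the edges that meet the boundary given weight zero, and the sum above applies to $Q$ with its two end edges omitted. So, under the hypothesis on $P^*$, all estimates are correct from step $2\lfloor N\rfloor$ onward.

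### A. Tightness

The condition $n>N-1$ cannot be relaxed to $n\ge N-1$. As in Holldack's lower bound for matchings [7], we use a single cycle, whose computation trees are paths.

***Theorem** 3.2:* For every even $k\ge2$, there is a positively weighted graph with a unique shortest s-t path $P^*$ and with $N=k^2$, where $\epsilon$ is the exact gap, such that for some $e\in P^*$ a minimal solution on $T_e(N-1)$ omits the root.

*Proof:* Let $G$ consist of two internally disjoint s-t paths. The path $P^*$ has $k-1$ edges of weight $k^2/(k^2-1)$, and the path $R$ has $k$ edges of weight $1$. Then

$$w_{min}=1,\qquad W=\frac{k^2}{k+1},\qquad \epsilon=k-W=\frac{k}{k+1},\qquad N=(k+1)W=k^2 .$$

Let $e$ be the middle edge of $P^*$. The tree $T_e(k^2-1)$ is a path with

$$k^2-1=\frac{k-2}{2}+\frac k2\,(2k-1)$$

edges on each side of the root. It therefore consists of $k+1$ full copies of $P^*$ alternating with $k$ full copies of $R$.

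At an interior copy of $s$ or $t$, constraint (1) selects exactly one of the two incident edges. At any other interior node it selects both or neither. So there are just two feasible solutions: all copies of $P^*$, of weight $(k+1)W=k^2$, and all copies of $R$, of weight $k\cdot k=k^2$. Both are minimal, and the second omits the root. ■

## IV. Conclusion and Future Work

For positive weights and a unique shortest path, the theorem of Ruozzi and Tatikonda follows from one exchange and one telescoping sum. Every minimal solution on a computation tree of depth $n>N-1$ is correct at the root. This can fail at $n=N-1$ for arbitrarily large $N$, so the original threshold was within one level of the best possible.

The exchange step uses only flow conservation. The structure of shortest paths enters through the capped distances, whose range is $[0,W+\epsilon]$ however large the graph is. It would be interesting to know which other totally unimodular programs have equally explicit dual solutions of small range, and whether these also give sharp convergence bounds.
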